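# A Short Proof of the High-Precision Roundoff Density Theorem, with a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constantinides, Dahlqvist, Rakamarić and Salvia gave a closed-form approximation to the density of the relative error made in rounding a random variable to nearest, with a bound on the remainder. We show that this bound is false as printed. We prove a corrected bound for differentiable input densities, with the same closed form and the same constant 3/4, and we show that none of our three corrections can be dropped. The core of the proof is one change of variables and one triangle inequality. We also give short proofs of their limit law for equiprobable significands and of a corrected form of their covariance theorem. The latter concerns densities that are constant on rounding cells and avoid the ends of the exponent range.

## 1 Introduction

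When the input $X$ of a floating-point operation is random, so is its roundoff error. The density of the relative error can be written exactly as a sum over all representable numbers [5], but this sum is too long to evaluate in high precision. The central analytical result of Constantinides et al. [4, Theorem 2] replaces it by a sum $d_{hp}$ over exponents and bounds the remainder. Their results on the typical distribution and on covariance both build on it.

The proof in [4] cuts the real line into *rounding cells*, the sets of reals that round to a given number. It needs three lemmas, each with several cases: on the endpoints of a cell, on its length, and on the errors that can occur in it. A Taylor expansion and two mean-value arguments follow, and the centre and the wings of the density are treated separately.

Can these cases be avoided? They can, by cutting the line *at* the representable numbers. Between two consecutive ones, the relative error sweeps a symmetric interval exactly once. The exact density then has the same shape as $d_{hp}$, and the two can be subtracted directly.

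The remainder bound of [4] cannot be proved literally, because it has counterexamples. We therefore prove it with three corrections, listed in §4.2. All comparisons refer to the arXiv version of May 2021.

Our contributions are the following.

1. We give a short proof of the corrected high-precision theorem for differentiable densities (Theorem 1), with a variant that allows jumps.
2. We show that each correction is needed. We also recover the printed expression for the bound when the density is differentiable and supported in $4\le|x|\le2^{e_{max}}$, with slightly wider ranges for its evaluation points.
3. We give short proofs of the typical distribution theorem and of a corrected covariance theorem, under the hypotheses stated in Theorems 2 and 3.

## 2 Overview Through an Example

Take two significand bits, so that the unit roundoff is $u=1/8$ and the representable numbers in $[1,2]$ are $1,\frac54,\frac32,\frac74,2$. We measure relative errors in multiples of $u$.

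The cell of $1$ is $[\frac{15}{16},\frac98]$, and its errors fill $[-\frac8{15},\frac89]$. The cell of $\frac54$ is $[\frac98,\frac{11}8]$, and its errors fill $[-\frac89,\frac8{11}]$. The cells have different lengths, and neither error range is symmetric.

Now let $x$ run from $1$ to $\frac54$. The error rises from $0$ to $\frac89$, jumps to $-\frac89$ at the midpoint $m=\frac98$, and rises back to $0$. It thus sweeps $[-1/m,1/m]$ once. The other three intervals between representable numbers have the same length and obey the same rule. Powers of two need no special treatment.

## 3 Preliminaries

### 3.1 Floating-Point Arithmetic

We use the number system of [4], which has no subnormal numbers. Fix integers $p\ge1$ and $e_{max}\ge e_{min}+2$, and put $u=2^{-p-1}\le\frac14$. The representable numbers are $0$, $\pm\infty$ and
$$(-1)^s2^e(1+k2^{-p}),\qquad s\in\{0,1\},\quad e_{min}\le e\le e_{max},\quad 0\le k<2^p .$$
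We call $k$ the *significand*. The map $\mathrm{Round}$ rounds to nearest and sends values beyond the finite range to $\pm\infty$. Ties will have probability zero. The relative error is $\mathrm{err}(x)=(x-\mathrm{Round}(x))/x$.

An exponent is *inner* if $e_{min}<e<e_{max}$. Sums $\sum_{s,e}$ run over both signs and all inner exponents. We write
$$B_{s,e}=(-1)^s2^e\,[1,2],\qquad I_{s,e}=(-1)^s2^e\,[1-u,2],$$
and call $B_{s,e}$ a *binade*. A *gap* is an interval between consecutive representable numbers. The binade $[1,2]$ consists of $1/(2u)$ gaps $G=[m-u,m+u]$, and $m$ always denotes the midpoint of $G$.

### 3.2 Probability Theory

Throughout, $X$ has a density $f$, and
$$T=\mathrm{err}(X)/u,\qquad g(x)=|x|f(x).$$
Thus $|g'(x)|=|f'(x)x+f(x)|$ at every $x\neq0$ where $f'$ exists.

The *density of $T$ on an event* $A$ is the density of the measure $\mathbb P[T\in\cdot\,,A]$. We write $d$ for the density of $T$ on the event that $\mathrm{Round}(X)$ is finite and nonzero. It exists because $x\mapsto1-z/x$ is a diffeomorphism on the cell of each such number $z$. Finally, $P_{ext}$ is the probability that $\mathrm{Round}(X)$ has exponent $e_{min}$ or $e_{max}$.

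## 4 Distribution of Floating-Point Roundoff Errors

This section states the results. The proofs are collected in the Appendix.

### 4.1 Derivation of the Distribution on a Binade

Rescaling $X$ and the number system by $\pm2^{-e}$ leaves $T$ unchanged, so it is enough to describe $[1,2]$.

**Lemma 1.** *Let $G\subseteq[1,2]$ be a gap. For $0<|t|<1/m$ there is exactly one $x_G(t)\in G$ with relative error $tu$, and for every measurable $\varphi\ge0$,*
$$\int_G\varphi(x)\,\frac{dx}{x}=\int_{|t|<1/m}\varphi(x_G(t))\,\frac{u\,dt}{1-tu}.\tag{1}$$
*Consequently, the density of $T$ on the event $X\in[1,2]$ is*
$$\frac{u}{1-tu}\sum_{G:\ |t|<1/m}g(x_G(t)).\tag{2}$$

For $|t|\le1$ put $b(t)=\min(2,1/|t|)$. The gaps that occur in (2) tile an interval $[1,\beta(t)]$, where $\beta(t)$ is a representable number nearest to $b(t)$.

### 4.2 High-Precision Case

The closed form of [4], with its two cases merged and its integrals positively oriented, is
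$$d_{hp}(t)=\frac1{1-tu}\sum_{s,e}\int_{2^e(1-u)}^{2^e(b(t)-u)}\frac{x}{2^{e+1}}\,f((-1)^sx)\,dx,\qquad|t|\le1.\tag{3}$$
The size of the remainder is $|R|=\int_{-1}^1|d(t)-d_{hp}(t)|\,dt$.

**Theorem 1.** *Suppose that $f$ is differentiable on each $I_{s,e}$ with $e$ inner (one-sidedly at the endpoints). Then there are points $\xi_{s,e}\in I_{s,e}$ such that*
$$|R|\le P_{ext}+4u+\frac34\sum_{s,e}\bigl|f'(\xi_{s,e})\xi_{s,e}+f(\xi_{s,e})\bigr|\,\frac{2^{e}}{2^p}.\tag{4}$$

The bound printed in [4] differs from (4) in three ways:

- **(a)** it has no term $4u$;
- **(b)** it confines $\xi_{s,e}$ to $(-1)^s2^e[1,2-2u]$;
- **(c)** it has $2^{2e}$ in place of $2^e$.

Our factor $2^e$ is the smaller one for $e>0$, and it makes the bound invariant under rescaling, as $|R|$ is. We return to all three differences in §4.5.

Uniform and truncated distributions have jumps. The same proof covers them: if $g$ only has finite total variation $V_{s,e}$ on each $I_{s,e}$, then
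$$|R|\le P_{ext}+4u+5u\sum_{s,e}V_{s,e}.\tag{5}$$

### 4.3 Typical Distribution

The next result is [4, Theorem 3], with a rate of convergence added.

**Theorem 2.** *Fix $X$ and the exponent range. Suppose that for all large $p$, each significand of $\mathrm{Round}(X)$ has probability $2^{-p}$. Then for these $p$ we have $|d-d_{typ}|\le3u$ almost everywhere on $[-1,1]$, where*
$$d_{typ}(t)=\frac{b(t)^2-1}4=\begin{cases}\frac34&|t|\le\frac12,\\[2pt] \frac12\left(\frac1t-1\right)+\frac14\left(\frac1t-1\right)^2&\frac12<|t|\le1.\end{cases}$$

### 4.4 Covariance Structure

As in [4, Theorem 4], we take $f$ to be constant on cells. The proof there disregards the extremal exponents, by assuming that the error has density $d_{hp}$. We exclude those exponents explicitly and use the true error distribution.

**Theorem 3.** *Suppose that $f$ is constant on each cell and that $\mathrm{Round}(X)$ almost surely has an inner exponent. Let $q$ be the probability that its significand is $0$, and let*
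$$L_0=\frac{3u^2}8\sum_{s,e}(-1)^s2^{2e}f((-1)^s2^e).$$
*Then $\mu=\mathbb E[\mathrm{err}(X)]$ satisfies*
$$\mathrm{Cov}(X,\mathrm{err}(X))=L_0-\mathbb E[X]\,\mu,\qquad \frac{qu}4-\frac{u^2}2\le\mu\le\frac{qu}4 .$$
*In particular, $|\mathrm{Cov}(X,\mathrm{err}(X))-L_0|\le|\mathbb E[X]|\,u/4$.*

This too corrects the printed statement. That statement has $L=4L_0$, lower bound $L-\mathbb E[X]Ku/6$ and upper bound $L-4\mathbb E[X]Ku/3$, for a certain $K>0$. The two bounds are incompatible when $\mathbb E[X]>0$. Exchanging them does not help. If $X$ is uniform on a positive cell with $k\ne0$, then $L=0$ and, by the proof below, $\mu<0$. The covariance is then positive, while both bounds are negative.

### 4.5 Error Terms

**Proposition 1.** *Theorem 1 becomes false if any one of the changes (a), (b), (c) is made. For (a) there is a counterexample in every format with at least 28 inner exponents, which includes half, single and double precision.*

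For inputs that stay away from zero, changes (a) and (c) can nevertheless be made together, which gives the printed expression.

**Proposition 2.** *Suppose that $e_{min}<2$, and that $f$ is differentiable on $\mathbb R$ and vanishes outside $4\le|x|\le2^{e_{max}}$. Then for some $\xi_{s,e}\in I_{s,e}$,*
$$|R|\le P_{ext}+\frac34\sum_{s,e}\bigl|f'(\xi_{s,e})\xi_{s,e}+f(\xi_{s,e})\bigr|\,\frac{2^{2e}}{2^p}.$$

## 5 Related Work

The closest work is [4], to which the closed form (3) and the shape of Theorems 1–3 are due. We know of no other proof of its remainder bound. The exact density and the typical distribution appear earlier in Dahlqvist, Salvia and Constantinides [5]. Formula (2) is their exact density regrouped by gaps, and the substitution in (1) is theirs. Comparing a sum with an integral is also the underlying idea in [4]. What we add is the regrouping, which makes this comparison free of cases.

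Working between consecutive representable numbers is not itself new. Chen [3] uses the symmetry of the *absolute* error on such intervals to bound moments of rounded random variables. Relative error distributions have long been derived from models of the significand, for instance by Brent [2], Tsao [9], and Barlow and Bareiss [1].

For uniform grids, Herbst, Møller and Svane [6] bound the distance of the scaled remainder from uniformity, and Plaue and Gutzeit [7] bound moment errors in terms of the variation of the density. Tao et al. [8] analyse whole expressions with random inputs using concentration inequalities. Our proofs do not invoke any result of these papers.

## 6 Conclusions and Future Work

When the line is cut at the representable numbers, the exact error density and its high-precision approximation differ only in a small shift of an argument and a small shift of a cutoff. Bounding these two shifts gives the corrected theorem. We have not optimized the constant $4$ in (4), and we have not treated subnormal numbers or directed rounding. We also have not examined whether the corrections affect the numerical results reported in [4].

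## Appendix: Proofs

### Proofs for §4.1

**Proof of Lemma 1.** On $(m-u,m)$ the function $t=\mathrm{err}(x)/u$ increases from $0$ to $1/m$. On $(m,m+u)$ it increases from $-1/m$ to $0$. On each half, $x(1-tu)=\mathrm{Round}(x)$ is constant, so $dx/x=u\,dt/(1-tu)$. This proves (1). To obtain (2), take $\varphi(x)=g(x)\mathbf 1[\mathrm{err}(x)/u\in A]$ for a Borel set $A$ and sum over $G$. ∎

### Proofs for §4.2

**Proof of Theorem 1.** Put $D_{s,e}=2^e\sup_{I_{s,e}}|g'|$. If one of these is infinite, a choice of $\xi_{s,e}$ makes the right side of (4) exceed the finite number $|R|$. So assume that all are finite.

*One binade.* Let $d_{s,e}$ be the density of $T$ on the event $X\in B_{s,e}$, and let $h_{s,e}$ be the $(s,e)$ term of (3). Rescale so that $B_{s,e}=[1,2]$. This changes neither function, and $g$ becomes Lipschitz on $[1-u,2]$ with constant $D=D_{s,e}$. Writing $u=\frac12\int_Gdy$ in (2), and substituting $x=y-u$ in (3), gives
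$$\begin{aligned}
d_{s,e}(t)&=\frac1{2(1-tu)}\sum_G\int_G g(x_G(t))\;\mathbf 1[\,|t|<1/m\,]\,dy,\\
h_{s,e}(t)&=\frac1{2(1-tu)}\sum_G\int_G g(y-u)\;\mathbf 1[\,|t|<1/y\,]\,dy .
\end{aligned}$$
We pass from the first line to the second in two moves, and bound the cost of each in $L^1(dt)$.

First replace $g(x_G(t))$ by $g(y-u)$. By (1) and $x\ge1$, the cost for one gap is at most
$$\frac1{2u}\int_G\int_G|g(x)-g(y-u)|\,\frac{dx}x\,dy\ \le\ \frac D{2u}\int_{-2u}^{2u}(2u-|w|)\,|w+u|\,dw=\frac{13}6u^2D,\tag{6}$$
where $w=x-y$.

Next move the cutoff from $1/m$ to $1/y$. This affects an interval of values of $|t|$ of length at most $u/(my)$. The combined weight of $t$ and $-t$ is
$$\frac1{2(1-tu)}+\frac1{2(1+tu)}=\frac1{1-t^2u^2}\le1+u\le m .$$
The cost for one gap is therefore at most $u\int_Gg(y-u)\,dy/y\le u\int_Gf(y-u)\,dy$.

Summing over the $1/(2u)$ gaps, we get
$$\|d_{s,e}-h_{s,e}\|_1\le\tfrac{13}{12}uD+u\,\mathbb P[1-u\le X\le2-u].$$

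*All inner binades.* Undo the rescaling. No point lies in more than two of the intervals $(-1)^s2^e[1-u,2-u]$, so
$$\sum_{s,e}\|d_{s,e}-h_{s,e}\|_1\le2u+\tfrac{13}{12}u\sum_{s,e}D_{s,e}.$$

*The remaining mass.* The function $d-\sum d_{s,e}$ is the density of $T$ on the event that $\mathrm{Round}(X)$ is finite and nonzero but $X$ lies in no inner binade. On this event the exponent of $\mathrm{Round}(X)$ is extremal, unless $X$ lies in one of the half-gaps $\pm2^{e_{min}+1}[1-\frac u2,1]$. Rescale such a half-gap to $H=[1-\frac u2,1]$. For $x\in H$,
$$g(x)\le\int_1^2\bigl(g(y)+D(y-x)\bigr)dy\le2\,\mathbb P[1\le X\le2]+\tfrac58D.\tag{7}$$
Since $\int_Hdx/x\le\frac47u$, the two half-gaps together have probability at most $\frac87u+\frac5{14}u\sum D_{s,e}$.

Adding the contributions gives
$$|R|\le P_{ext}+4u+\tfrac{121}{84}u\sum_{s,e}D_{s,e}.\tag{8}$$
Choose $\xi_{s,e}$ with $2^e|g'(\xi_{s,e})|\ge\frac{121}{126}D_{s,e}$. As $\frac{126}{84}u=\frac342^{-p}$, this is (4). ∎

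**Proof of (5).** The Lipschitz constant was used only in (6) and (7). The left side of (6) is at most $2u$ times the oscillation of $g$ on $[m-2u,m+u]$. Alternate intervals of this form are disjoint, so the sum over gaps is at most $4uV_{s,e}$. Inequality (7) holds with $V_{s,e}$ in place of $\frac58D$, which adds at most $\frac47uV_{s,e}$. ∎

### Proofs for §4.3

**Proof of Theorem 2.** The probabilities of the significands sum to $1$, so $\mathrm{Round}(X)$ is almost surely finite and nonzero. The event $|X|<2^{e_{min}}$ then forces $k=0$. Its probability is at most $2^{-p}$ for all large $p$, hence zero. Writing $|X|=2^EM$ with $E$ an integer and $M\in[1,2)$, we may therefore replace $X$ by $M$.

By hypothesis, $M$ falls in each interval $[1+(2k-1)u,\,1+(2k+1)u]$, $0<k<2^p$, with probability equal to its length. Letting $p\to\infty$ shows that $M$ is uniform, so (2) applies with $g(x)=x$. Since $|x_G(t)-m|\le u$, the quantity $(1-tu)d(t)$ is within $u/2$ of
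$$\sum_{G\subseteq[1,\beta(t)]}um=\frac12\int_1^{\beta(t)}y\,dy=\frac{\beta(t)^2-1}4 .$$
This is within $u$ of $d_{typ}(t)$, because $|\beta-b|\le u$ and $\beta+b\le4$. As $d_{typ}\le\frac34$, we conclude that $|d-d_{typ}|\le(\frac32u+\frac34u)/(1-u)\le3u$. ∎

### Proofs for §4.4

**Proof of Theorem 3.** Put $Z=\mathrm{Round}(X)$ and $W=X/Z-1$, so that
$$X\,\mathrm{err}(X)=ZW,\qquad \mathrm{err}(X)=W-\frac{W^2}{1+W}.$$
Given $Z=\pm2^e$, the variable $W$ is uniform on $[-u/2,u]$ and has mean $u/4$. Given any other value of $Z$, it is uniform on a symmetric subinterval of $[-u,u]$. In both cases its second moment is at most $u^2/3$.

The cell of $\pm2^e$ has length $\frac32u2^e$. The first identity thus gives
$$\mathbb E[X\,\mathrm{err}(X)]=\sum_{s,e}(-1)^s2^e\cdot\frac u4\cdot\frac32u2^ef((-1)^s2^e)=L_0.$$
The second gives
$$0<\frac{qu}4-\mu=\mathbb E\Bigl[\frac{W^2}{1+W}\Bigr]\le\frac{u^2}{3(1-u)}\le\frac{u^2}2.$$
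Finally, $|\mu|\le\max(u/4,u^2/2)=u/4$. ∎

### Proofs for §4.5

**Proof of Proposition 1.** (a) Let there be $N\ge28$ inner exponents. Take $f(x)=c/x$ on $[2^{e_{min}+1}(1-u),\,2^{e_{max}}]$ and $f=0$ elsewhere, so that $1/c\le(N+1)\ln2$. Every derivative term in (4) vanishes. For each of the $N$ positive inner binades,
$$d_{0,e}(t)-h_{0,e}(t)=\frac{c\,(\beta(t)-b(t))}{2(1-tu)} .$$
Pair $t$ with $-t$ and substitute $b=1/t$. The $L^1$ norm of this function is then at least $c\int_1^2|\beta-b|\,db/b^2\ge cu/8$.

Both $P_{ext}$ and the mass outside the inner binades equal $c\ln\frac1{1-u}\le\frac43cu$. Hence
$$|R|-P_{ext}\ \ge\ cu\Bigl(\frac N8-\frac83\Bigr)\ \ge\ \frac u{25}.$$
So an additive term of order $u$ is needed.

(b) Let $p\ge3$, let $0$ be an inner exponent, and let $f$ be smooth with support in $(2-2u,2-u)$. Then $P_{ext}=0$, and $f$ and $f'$ vanish on all the narrower intervals. The bound would read $|R|\le4u\le\frac14$. But $X$ always rounds down, so $d=0$ on $[-\frac12,0)$, while $d_{hp}\ge(1-u)/(1+\frac u2)\ge\frac23$ there. Thus $|R|\ge\frac13$.

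(c) Replace the variable in (b) by $2^{-n}X$, in a format where $-n$ is inner. We still have $P_{ext}=0$ and $|R|\ge\frac13$. However, $\sum2^{2e}\sup_{I_{s,e}}|g'|=\sum2^eD_{s,e}=O(2^{-n})$, so the bound would tend to $4u\le\frac14$ as $n\to\infty$. ∎

**Proof of Proposition 2.** Here $D_{s,e}=0$ for $e<2$. Since $g(\pm2^{e_{max}})=0$, we have
$$\mathbb P[X\in B_{s,e}]\le\sup_{B_{s,e}}g\le\sum_{e\le j<e_{max}}D_{s,j}.$$
Summing over $s$ and $e\ge2$ gives $1\le\sum_{s,e}(e-1)D_{s,e}$. For $e\ge2$ we have $3(e-1)\le2^e-1$, and therefore
$$4u\le\tfrac43u\sum_{s,e}(2^e-1)D_{s,e}.$$
Because $\frac43<\frac{121}{84}$, inequality (8) yields $|R|\le P_{ext}+\frac{121}{84}u\sum2^eD_{s,e}$. Now choose the points $\xi_{s,e}$ as in the proof of Theorem 1, which also covers the case of an infinite $D_{s,e}$. ∎
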